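# The sample size needed to learn Gaussian graphical models with eigenvector-aligned confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Franks and Oh analyze the PCA-based removal of a confounder that points along an eigenvector of the signal covariance, using $n\ge p$ samples. We determine how far this sample size can be lowered when the number of such confounders may be proportional to $p$. We assume bounded degree, bounded spectra, exact alignment, and a confounding subspace whose leverage scores are at most a small constant. Suppose the eigenvalues of the precision matrix have multiplicity at most $m$. Then the critical sample size for making the mean of the $k\le p$ largest entrywise errors vanish is $m+\min\{p/k,\sqrt p\}$, up to a factor $p^{\eta}$ for any fixed $\eta>0$. In particular, with distinct eigenvalues, recovering a graph whose edge weights exceed a small constant takes $p^{1/2+o(1)}$ samples, while the average error per node vanishes once $n\gg\ln p$. No eigengap is needed. Without alignment, $p^{1-\eta}$ samples do not suffice for consistency. Our estimators use exhaustive search, and we do not determine the optimal entrywise rate above the threshold.

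## 1 Introduction

Networks of genes, brain regions or assets are often estimated with a Gaussian graphical model (GGM), whose edges are the nonzero off-diagonal entries of a precision matrix $\Omega=\Sigma^{-1}$. Batch effects and common factors change the covariance of the data to

$$\Gamma=\Sigma+L,\qquad L\succeq0 .$$

One remedy, PCA+GGM, discards the leading principal components before estimating the graph (Parsana et al., 2019). Another, the latent variable GGM or LVGGM, fits a sparse minus low-rank precision matrix (Chandrasekaran et al., 2012).

Wang, Franks and Oh (2021), called WFO below, gave a finite-sample analysis of PCA+GGM. They take $L=\sigma^2vv^{\mathrm T}$, where $v$ is an eigenvector of $\Sigma$ and $\sigma^2>\lambda_1(\Sigma)$. For well-conditioned $\Gamma$ and $n\ge p$, they bound the entrywise error by a multiple of $\sqrt{p/n}$ plus a bias proportional to $\|v\|_\infty^2$. They argue informally that the analysis extends to higher rank and to other directions.

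We call $L$ *aligned* if it commutes with $\Sigma$, which is their eigenvector assumption at general rank. We ask how many samples any estimator needs when an aligned confounder may have rank proportional to $p$. The answer depends on the largest eigenvalue multiplicity $m$ of $\Omega$, and not on the gaps between eigenvalues.

For bounded degree, bounded spectra and a small fixed bound on leverage, our contributions are the following.

- We prove that the mean of the $k$ largest errors stays bounded away from zero when $n\le(m+\min\{p/k,\sqrt p\})^{1-\eta}$. For $m=1$, order $\sqrt p$ samples are needed even to decide a single edge of small constant weight.
- We construct estimators that reach this threshold up to a factor $p^\eta$. For $m=1$, which holds for almost every $\Omega$ on any graph, the requirement $n\ge p$ can therefore be lowered to $p^{1/2+o(1)}$ and no further.
- We show that alignment is essential for this gain. Without it, $p^{1-\eta}$ samples do not suffice even when $m=1$.

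Section 2 gives the model, earlier work and the estimators. Section 3 states and compares the results, and Section 4 concludes. Proofs are in Appendix A.

We write $\|v\|$ for the Euclidean norm of a vector. For a matrix $B$:

- $\|B\|_2$ and $\|B\|_F$ are the spectral and Frobenius norms, and $\|B\|_1$ and $\|B\|_\infty$ are entrywise norms.
- $\|B\|_{L_1}$ and $\|B\|_{\rm col}$ are the largest $\ell_1$ and Euclidean norms of a column.
- $\|B\|_{(k)}$ is the mean of the $k$ largest singular values.
- $\ell_k(B)$ is the mean of the $k$ largest absolute entries, so that $\ell_1(B)=\|B\|_\infty$.

We put $\langle A,B\rangle=\mathrm{Tr}(A^{\mathrm T}B)$ and $[A,B]=AB-BA$, and TV is total variation distance. Unless stated otherwise, constants $c,C>0$ depend only on the parameters $s,M$ below and may change from line to line.

## 2 Problem setup and review

### 2.1 Aligned confounders

We observe $n$ independent $N(0,\Gamma)$ vectors in $\mathbb R^p$, with $p\ge3$. Fix $s\ge6$ and $M\ge5$. For $1\le m\le p$ and $0<\rho\le1$, let $\mathcal F=\mathcal F(m,\rho)$ be the set of models $(\Omega,L)$ satisfying the following conditions.

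- **(A1)** Each row of $\Omega$ has at most $s$ nonzero entries, and $M^{-1}I\preceq\Sigma\preceq\Gamma\preceq MI$.
- **(A2)** $L\Sigma=\Sigma L$.
- **(A3)** The orthogonal projector $\Pi$ onto the range of $L$ has leverage scores $\Pi_{ii}\le\rho$.
- **(A4)** Every eigenvalue of $\Omega$ has multiplicity at most $m$.

The subclass $\mathcal F^+$ also satisfies

- **(A5)** Every nonzero eigenvalue of $L$ exceeds the largest eigenvalue $\lambda_1(\Sigma)$.

A subscript $\theta$, as in $\mathcal F_\theta$, restricts to models whose edges all have $|\Omega_{ij}|\ge\theta$.

Conditions (A1), (A2) and (A5) are the structural hypotheses of WFO's Theorems 1 and 3, at general rank and bounded degree. Condition (A3) holds with $\rho=\mu r/p$ if $L$ has rank $r$ and its eigenvectors are incoherent in their sense, that is, $\|v\|_\infty^2\le\mu/p$.

### 2.2 Earlier work

Chandrasekaran et al. (2012) allow rank proportional to $p$ on graphs of bounded degree, but need $n\gtrsim p$. Wainwright (2012) asked whether further structure in the low-rank part could reduce this sample size, and asked for minimax lower bounds. Alignment is such a structure.

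Ren and Zhou (2012), Shah et al. (2020) and Wang and Allen (2021) allow $n\ll p$. Their guarantees require the entries or the coherence of the low-rank part to be small relative to the desired accuracy, so they do not give consistency at fixed $\rho$. Peng and Shen (2026) prove converses for latent variable models, and their bound for graph recovery has the classical order $\sqrt{\ln p/n}$.

De Castro et al. (2017) and Segarra et al. (2017) recover a graph from a matrix that commutes with it. Their guarantees depend on conditioning constants of the particular instance. We borrow the commutator criterion from this literature. We know of no earlier result giving consistency over $\mathcal F$ with $\rho$ fixed and $n=o(p)$.

### 2.3 Two procedures

Split the data into four parts of size $\lfloor n/4\rfloor$, with sample covariances $S_1,\dots,S_4$.

For a symmetric matrix $A$ with eigenprojectors $Q_a$, put $\mathcal E_A(B)=\sum_aQ_aBQ_a$. Alignment says that $\mathcal E_\Omega(\Gamma)=\Gamma$. Lemma 3 supplies a set $\mathcal N$, with $\ln|\mathcal N|\le Cp\ln(np)$, that approximates the eigenprojectors of every sparse matrix.

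> **Procedure 1 (pilot).** Input: $S_1,S_2$ and $k\le p$. Output: $\tilde\Omega$.
>
> 1. For each $A\in\mathcal N$, list one model of $\mathcal F$ with $\|\Gamma'-\mathcal E_A(S_1)\|_2\le C_1\sqrt{(m+\ln p)/n}$, if there is one.
> 2. For each pair of listed models, fix a matrix $T$ of rank at most $k$ with $\|T\|_2\le1/k$ and $\langle T,\Gamma'-\Gamma''\rangle=\|\Gamma'-\Gamma''\|_{(k)}$.
> 3. Return the precision matrix of a listed model that minimizes $\max_T|\langle T,\Gamma'-S_2\rangle|$.

For the second procedure, set

$$k=\lceil\sqrt p\,\rceil,\qquad \epsilon^2=\frac{(m+\sqrt p)\ln(np)}{n}.$$

A *probe* is a map $g(B)=\tilde\Omega Be_i-Bx+y$. Here $i\le p$, the vector $x$ is $s$-sparse with $\|x\|\le M$, and $y$ is $k$-sparse.

> **Procedure 2 (commutator check).** Input: $S_3,S_4$ and the pilot for this $k$. Output: $\hat\Omega$.
>
> Return $\Omega'$ from any model $(\Omega',L')\in\mathcal F$ that passes these tests.
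>
> - (T1) At most $k$ entries of $\Omega'-\tilde\Omega$ exceed $C_2\epsilon$ in absolute value.
> - (T2) $\|\Gamma'-S_3\|_\infty\le C_2\sqrt{\ln p/n}$.
> - (T3) Every probe has $\big|\,\|g(\Gamma')\|-\max\{\langle g(S_3),g(S_4)\rangle,0\}^{1/2}\big|\le C_2\epsilon$.

The constants $C_1,C_2$ are taken sufficiently large. Either procedure returns $I$ if no model qualifies. All constraints are semialgebraic, so the choices can be made measurably.

## 3 Theoretical analysis and model comparisons

Put

$$n_*=m+\min\{p/k,\sqrt p\},\qquad 1\le k,m\le p .$$

### 3.1 Lower bounds

**Theorem 1.** *Fix $\rho\in(0,1]$ and $\eta\in(0,1)$. There are $c,n_0>0$, depending only on $\rho$ and $\eta$, such that if $n_*\ge n_0$ and $n\le n_*^{1-\eta}$, then*

$$\inf_{\hat\Omega}\ \sup_{\mathcal F^+(m,\rho)}\mathbb E\,\ell_k(\hat\Omega-\Omega)\ge c .$$

**Proof:** We first find a hard problem on $b$ coordinates. We then use $b^2$ further coordinates to align its confounder with a sparse matrix having distinct eigenvalues. See Appendix A.1. ∎

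That construction uses very weak edges and forces errors on the diagonal. The next theorem concerns the graph itself and has no weak edges.

**Theorem 2.** *In each case below, every graph estimator errs with probability at least $1/3$ at some model of the stated class. This remains true if the graph is known except for one edge.*

*(a) For an absolute constant $c>0$, let $1\le r\le p/9$, $n\le cp$ and $\theta=c\min\{r/p,\sqrt p/n\}$. The class consists of the models in $\mathcal F^+_\theta(1,9r/p)$ with $L=2\sum_{a=1}^rv_av_a^{\mathrm T}$, where the $v_a$ are orthonormal eigenvectors of $\Sigma$ and $\|v_a\|_\infty\le3/\sqrt p$.*

*(b) Fix $\rho\in(0,1]$ and $\eta\in(0,1)$. Let $m\ge m_0$ and $n\le m^{1-\eta}$. The class is $\mathcal F^+_\theta(m,\rho)$, where $\theta>0$ and $m_0$ depend only on $\rho$ and $\eta$.*

**Proof:** See Appendix A.1. ∎

### 3.2 Convergence analysis

**Theorem 3.** *Let $\rho\le(16s)^{-2}$ and $1\le k\le p$. For every model in $\mathcal F$, with probability at least $1-C/p$, Procedure 1 satisfies*

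$$\ell_k(\tilde\Omega-\Omega)\le C\sqrt{\frac{m+(p/k)\ln(np)}{n}} .$$

**Proof:** Eigenprojectors are rational functions of $O(p)$ variables, so they can be covered without any eigengap. See Appendix A.2. ∎

For $m=1$ and $k=p$, this gives $p^{-1}\|\tilde\Omega-\Omega\|_1\le C\sqrt{\ln(np)/n}$. When $n$ is at most polynomial in $p$, that is the usual order without confounding. Near $n=\sqrt p$, however, Theorem 3 still permits about $\sqrt p$ large errors. Procedure 2 removes them.

**Theorem 4.** *Let $\rho\le(16s)^{-2}$. With probability at least $1-C/p$, Procedure 2 satisfies the following bounds.*

*(a) For a model in $\mathcal F$, if $n\ge(m+\sqrt p)p^\eta$ with $\eta\in(0,1)$ fixed, then $\|\hat\Omega-\Omega\|_\infty\le C_\eta/\ln p$.*

*(b) For a model in $\mathcal F^+$ and any $n$,*

$$\|\hat\Omega-\Omega\|_\infty\le e^{C\sqrt{\ln p}}\left(\frac{(m+\sqrt p)\ln(np)}{n}\right)^{1/4}.$$

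**Proof:** For a model that passes the tests, errors of size $\delta$ force many more errors of size $\delta/(32s)$. Iterating this would exhaust the available entries. See Appendix A.2. ∎

### 3.3 The critical sample size

**Corollary 1.** *Fix $0<\rho\le(16s)^{-2}$ and $\eta\in(0,1)$, and let constants depend on these too. The following statements hold for large $p$, over either $\mathcal F$ or $\mathcal F^+$.*

*(i) The minimax $\ell_k$-risk is at least $c$ if $1\le n\le n_*p^{-\eta}$. It is at most $C/\ln p$ if $n\ge n_*p^\eta$.*

*(ii) Fix a sufficiently small minimum edge weight $\theta>0$. The minimax probability of returning a wrong graph is at least $1/3$ if $n\le(m+\sqrt p)p^{-\eta}$. It is at most $C/p$ if $n\ge(m+\sqrt p)p^\eta$. For $m=1$, the lower bound holds for all $n\le\sqrt p$, with $\theta$ independent of $\eta$.*

**Proof:** Part (i) combines Theorem 1, applied with $\eta/2$, with Theorems 3 and 4(a). The losses of both procedures never exceed $M$.

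For the upper bound in (ii), threshold $\hat\Omega$ at $\theta/2$. For the lower bound, use Theorem 2(a) with $r=\lfloor\rho p/9\rfloor$ when $m\le\sqrt p$, and Theorem 2(b) with $\eta/2$ otherwise. ∎

For example, let $m=1$ and $n=p^a$. If $a<1/2$, the $\ell_k$-risk vanishes for $k\ge p^{1-a+\eta}$ but not for $k\le p^{1-a-\eta}$. If $a>1/2$, it vanishes for every $k$. Thus the number of badly estimated entries drops from about $\sqrt p$ to zero as $a$ crosses $1/2$.

### 3.4 Role of the assumptions

- *Arbitrary directions.* For $m=p$, the hard models in Theorem 1 have $\Omega$ proportional to $I$. They are limits of models with distinct diagonal entries and the same $L$, which satisfy every assumption with $m=1$ except (A2). So without (A2), the risk is bounded below whenever $n\le p^{1-\eta}$, for every $k$. Merely assuming that $\|[L,\Sigma]\|_2$ is small does not help.
- *Large edges.* Since $\|L\|_\infty\le M\rho$, edges much larger than $\rho$ are within reach of thresholding methods such as that of Ren and Zhou (2012). Corollary 1(ii) concerns edges below this level.
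- *Comparison with PCA+GGM.* On $\mathcal F^+$, exact removal of the $r=\operatorname{rank}L$ leading components leaves $\Sigma-\Sigma\Pi$. Its entrywise bias is at least $\mathrm{Tr}(\Sigma\Pi)/p\ge r/(Mp)$. The bounds in Theorems 3 and 4 have no such term.

## 4 Conclusion

Under (A1)–(A4) with small fixed $\rho$, the critical sample size is $m+\min\{p/k,\sqrt p\}$, up to factors $p^\eta$. With distinct eigenvalues, the eigenvector assumption of WFO halves the exponent of $p$ needed for entrywise consistency.

Two questions remain open. First, we do not know whether a polynomial-time method reaches the threshold. Second, for $m=1$ and $\sqrt p\le n\le cp$, our bounds place the entrywise minimax error over $\mathcal F^+$ only between $c\sqrt p/n$ and $p^{o(1)}(\sqrt p/n)^{1/4}$.

## Appendix A Proofs

**Proof outline:** Lemmas 1 and 2 give indistinguishable mixtures, which we embed in the aligned class. Lemmas 3 and 4 control the pilot. Lemmas 5 and 6 control the commutator check.

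Several techniques are borrowed:

- moment-matching priors (Lepski et al., 1999);
- truncated second moments for spiked models (see Perry et al., 2018);
- counting by sign patterns (Warren, 1968; Goldberg and Jerrum, 1995);
- minimum distance selection (Yatracos, 1985);
- rank-sparsity incoherence (Chandrasekaran et al., 2011).

The scale $\sqrt p/n$ in Lemma 2 is the familiar one for detecting a dense regression vector (Ingster et al., 2010).

We use three standard facts.

**(F1)** Let $S$ be the sample covariance of $n$ independent $N(0,\Gamma)$ vectors, with $\|\Gamma\|_2\le M$. For a fixed matrix $B$, with probability at least $1-2e^{-x}$,

$$|\langle B,S-\Gamma\rangle|\le C\big(\|B\|_F\sqrt{x/n}+\|B\|_2\,x/n\big).$$

For a fixed orthogonal projector $Q$ of rank at most $m$, and $m+x\le n$, we have $\|Q(S-\Gamma)Q\|_2\le C\sqrt{(m+x)/n}$ with the same probability (Vershynin, 2018, Theorems 6.2.1 and 4.6.1).

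**(F2)** If $J\ge d\ge2$, then $J$ real polynomials of degree at most $q$ in $d$ variables realize at most $(50qJ/d)^d$ sign vectors in $\{-,0,+\}^J$ (Matoušek, 2002, Theorem 6.2.1).

**(F3)** Let $A,H$ be symmetric. Suppose the compression of $H$ to an eigenspace of $A$ has distinct eigenvalues, with unit eigenvectors $v_a$. Then for small $t>0$, the matrix $A+tH$ has simple eigenvalues whose unit eigenvectors tend to the $v_a$ as $t\to0$ (Kato, 1995, Chapter II).

### A.1 Lower bounds

For a fixed estimator and sample size, the risk is lower semicontinuous in $(\Omega,L)$, by Fatou's lemma. We may therefore place priors on the closure of a class.

**Lemma 1.** *Fix $\rho\in(0,1]$ and $\eta\in(0,1)$. For large $b$ there are numbers $\beta_0,\beta_1\in[0.9,1]$ with $|\beta_0-\beta_1|\ge c(\rho,\eta)>0$, and priors $\pi_0,\pi_1$ on pairs $(\beta,L)$, with the following properties.*

- *Under $\pi_h$, we have $\beta\in[0.9,1]$ and $|\beta-\beta_h|\le b^{-1/2}\ln b$.*
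- *The $b\times b$ matrix $L\succeq0$ has nonzero eigenvalues in $[1.5,3.75]$ and leverage scores at most $\rho/2$.*
- *For $n\le b^{1-\eta}$, the two mixtures of $N(0,\beta I+L)^{\otimes n}$ are within $1/10$ in TV.*

**Proof:** It suffices to take $n=\lfloor b^{1-\eta}\rfloor$. Let $J=\lceil3/\eta\rceil$.

*The priors.* Solve a Vandermonde system on $J+1$ points of $[2,3]$ to get a signed measure with first moment 1 and vanishing moments of orders $0,2,\dots,J$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$. Their moments of orders $2,\dots,J$ agree, and their means differ.

Let $r=\lfloor\rho b/400\rfloor$. For $z\sim N(0,I_n)$, let $\kappa=\mathbb E[z_1^2\mid\|z\|^2\le2n]\in[1/2,1]$. Draw independent $d_j\sim\nu_h$ and $w_j\sim N(0,I_b/b)$, and put

$$L=\sum_{j=1}^rd_jw_jw_j^{\mathrm T},\qquad\beta=1-\frac\kappa b\sum_{j=1}^rd_j,\qquad\beta_h=\mathbb E\beta .$$

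Then $|\beta_0-\beta_1|\ge c(\rho,\eta)$ and $\operatorname{Var}\beta\le1/b$. With probability $1-o(1)$, the matrix $[w_1,\dots,w_r]$ has singular values in $[0.9,1.1]$ and squared row norms at most $2r/b$. Hence the first two properties hold with probability $1-o(1)$. Conditioning on them costs $o(1)$ in TV, so it suffices to show that the unconditioned mixtures are $o(1)$ apart.

*Changing one factor.* Replace the law of one $d_j$ at a time. The covariance is $(\frac12-\kappa d_j/b)I+d_jw_jw_j^{\mathrm T}$ plus a positive semidefinite matrix independent of $(d_j,w_j)$. The latter only adds independent noise. Each step therefore costs at most the TV distance between the laws of

$$Y=\sqrt{1-2\kappa d/b}\;Z+\sqrt{2d}\,wz^{\mathrm T}$$

under $d\sim\nu_0$ and $d\sim\nu_1$. Here $Z$ is a standard Gaussian $b\times n$ matrix.

Condition $z$ on $\|z\|^2\le2n$, at a cost of $2e^{-cn}$. Put $H=(zz^{\mathrm T}-\kappa I)/b$, so that $\mathbb EH=0$ and $\|H\|_2\le2n/b$. Given $(d,z)$, the $b$ rows of $Y$ are independent $N(0,I+2dH)$.

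Let $f_\Delta$ be the density of $b$ independent $N(0,I+\Delta)$ rows. For $\|\Delta\|_2,\|\Delta'\|_2<1$, Gaussian integration gives $\int f_\Delta f_{\Delta'}/f_0=\det(I-\Delta\Delta')^{-b/2}$. With $H'$ an independent copy of $H$, write

$$\Phi(t)=\mathbb E\det(I-tHH')^{-b/2}=\sum_l\Phi_lt^l .$$

The two mixture densities $\bar f_0,\bar f_1$ of $Y$ then satisfy

$$\int\frac{(\bar f_0-\bar f_1)^2}{f_0}=\sum_l4^l\Phi_l\Big(\int x^l\,d(\nu_0-\nu_1)\Big)^2,\tag{1}$$

provided the series for $\Phi$ has radius larger than 36.

*Bounding the coefficients.* The matrix $b^2HH'$ equals $\kappa^2I$ on the orthogonal complement of $z,z'$. On their span, its trace has modulus at most $\langle z,z'\rangle^2+6n$ and its determinant has modulus at most $4n^2$. So the moduli of its eigenvalues sum to at most $2\langle z,z'\rangle^2+Cn$.

Use $|\ln(1-x)|\le2|x|$ for $|x|\le1/2$. It follows that $\Phi$ is analytic on the complex disc $|t|\le b/(16n)$, where

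$$|\Phi(t)|\le C\,\mathbb E\exp\{\langle z,z'\rangle^2/(8n)\}\le C .$$

For the last step, drop the conditioning on $z$, which costs a factor at most 2. Given $z'$, the inner product is then Gaussian with variance at most $2n$.

Cauchy's estimate gives $|\Phi_l|\le C(16n/b)^l$. Moreover $\Phi_1=\frac b2\mathrm{Tr}(\mathbb EH\,\mathbb EH')=0$. Only the terms $l>J$ remain in (1), and they sum to at most $C\sum_{l>J}(576n/b)^l=O(b^{-3})$. By Cauchy–Schwarz, each of the $r\le b$ steps costs $O(b^{-3/2})$. ∎

**Proof of Theorem 1:** Choose a block size $b$ and a number of blocks $q$ as follows.

- If $m\ge n_*/2$, take $b=m$ and $q=\lfloor p/b\rfloor$.
- Otherwise take $b=\lfloor\frac12\min\{p/k,\sqrt p\}\rfloor$ and $q=\lfloor p/(b(b+1))\rfloor$.

For large $n_*$, both choices give $q\ge1$, $qb\ge k/2$ and $n\le b^{1-\eta/2}$.

Apply Lemma 1 with $\eta/2$. Independently for each of $q$ disjoint blocks of size $b$, draw a fair bit $h$ and then $(\beta,L)\sim\pi_h$. Give that block precision matrix $\beta^{-1}I$ and confounder $L$. All other coordinates are independent and unconfounded, with precision 2.

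By Lemma 1 and Le Cam's two-point inequality, every estimator has Bayes absolute error at least $c$ on each of the $qb$ diagonal entries in the blocks. Since $qb\ge k/2$, the loss $\ell_k$ is at least half the average of these errors. It remains to show that these models lie in the closure of $\mathcal F^+$.

In the first case, perturb the $q$ values of $\beta$ and the remaining diagonal entries so that they are distinct.

In the second case, assign $b^2$ of the remaining coordinates to each block. Label its original coordinates $(i,0)$ and its new ones $(i,j)$, for $1\le i,j\le b$.

Let $A$ be the tridiagonal matrix indexed by $0,\dots,b$, with diagonal $(\beta^{-1},2,\dots,2)$ and off-diagonal entries $-t<0$. By Perron–Frobenius, its smallest eigenvalue is simple and has a unit eigenvector $\phi$ with positive entries. Also $\phi\to e_0$ as $t\to0$.

Choose a symmetric $b\times b$ matrix $H$ with distinct eigenvalues whose eigenvectors $v_a$ diagonalize $L$. Define $H^\sharp$ by

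$$H^\sharp_{(i,j),(j,i)}=\frac{H_{ij}}{\phi_i\phi_j},\qquad1\le i,j\le b,$$

with all other entries zero. Its compression to the eigenspace $\mathbb R^b\otimes\phi$ of $I_b\otimes A$ is exactly $H$. By (F3), the matrix $I_b\otimes A+t'H^\sharp$ has $b$ simple eigenvalues whose eigenvectors tend to $v_a\otimes\phi$ as $t'\to0$. It has at most four nonzero entries per row.

Use these matrices as the diagonal blocks of $\Omega$. Add an arbitrarily small diagonal matrix to make all $p$ eigenvalues distinct. This is possible because the discriminant is a nonzero polynomial in the diagonal entries. Finally, place the eigenvalues of each $L$ on the corresponding eigenvectors of $\Omega$.

Let the diagonal perturbation, then $t'$, then $t$ tend to zero. The resulting models satisfy (A2) and (A4), and they converge to the required model. They eventually satisfy (A1), (A3) and (A5), because the bounds in Lemma 1 leave slack. ∎

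**Lemma 2.** *Let $u$ be uniform on $\{\pm b^{-1/2}\}^b$, placed on coordinates $1,\dots,b$ of $\mathbb R^{b+1}$, and let $e_0$ be the remaining basis vector. Put $w=\alpha e_0+\sqrt{1-\alpha^2}\,u$ and*

$$\Gamma_0=I+2ww^{\mathrm T},\qquad\Gamma_1=I+2\alpha^2e_0e_0^{\mathrm T}+2uu^{\mathrm T}.$$

*There is an absolute $c_0>0$ such that, if $n\le c_0b$ and $\alpha^2\le\min\{1,c_0\sqrt b/n\}$, then the mixtures of $N(0,\Gamma_h)^{\otimes n}$ for $h=0,1$ are within $1/5$ in TV.*

**Proof:** Let $X_0\in\mathbb R^n$ be the observations of coordinate 0. Its law is the same in both models. The other coordinates form the matrix $Z+\sigma uz^{\mathrm T}$, where $\sigma^2\le2$ and $Z,z$ are standard Gaussian.

Let $\Lambda$ be the likelihood ratio of either mixture with respect to the law of $(X_0,Z)$. Let $\Lambda_K$ be the part of it contributed by $\|z\|^2\le Kn$. Then $\mathbb E\Lambda_K\ge1-1/K$.

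Take $z,z'$ to be conditionally independent copies given $X_0$, and let $\mathcal B$ be the event that both satisfy the truncation. Then

$$\mathbb E\Lambda_K^2=\mathbb E\big[e^{\sigma^2\langle u,u'\rangle\langle z,z'\rangle};\mathcal B\big]\le\mathbb E\big[e^{2\langle z,z'\rangle^2/b};\mathcal B\big].$$

The pairs $(z_t,z'_t)$ are independent Gaussian pairs with unit variances and a common correlation $\gamma\in[0,2\alpha^2]$. Write $\langle z,z'\rangle=\gamma n+V$. On $\mathcal B$ we have $|V|\le(K+1)n$.

For $y\le(K+1)n$, Bernstein's inequality gives $\mathbb P(|V|>y)\le2e^{-cy^2/((K+1)n)}$. Integrating this tail gives, when $Kc_0$ is small,

$$\mathbb E\Lambda_K^2\le e^{4\gamma^2n^2/b}(1+CKn/b)\le e^{16c_0^2}(1+CKc_0).$$

Finally, $\mathbb E|\Lambda-1|\le1/K+(\mathbb E\Lambda_K^2-1+2/K)^{1/2}$. Choose $K$ large and then $c_0$ small. Both mixtures are then within $1/10$ of the same law. ∎

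**Proof of Theorem 2:** (a) Put $\alpha^2=2\theta$, $\gamma=2\alpha^2/(1+2\alpha^2)$ and $p'=\lfloor p/2\rfloor$. Since $1\le n\le cp$, we may assume $p$ is large.

Consider a path on $0,\dots,p'-1$. Cut $1,\dots,p'-1$ into $r$ consecutive segments, the first of length $b\ge p/8$ and the others of length at least $p/(8r)$. Put the vector $u$ of Lemma 2 on the first segment. For $l\ge2$, let $w_l$ be the normalized indicator of segment $l$.

- For $h=0$, adjoin vertex 0 to the first segment, and set $w_1=\alpha e_0+\sqrt{1-\alpha^2}\,u$ and $B_0=I$.
- For $h=1$, set $w_1=u$ and $B_1=I-\gamma e_0e_0^{\mathrm T}$.

*Aligning the confounder.* Let $H$ be the sum of the matrices $xx^{\mathrm T}$ with $x=w_l(i+1)e_i-w_l(i)e_{i+1}$, taken over all $l$ and all neighbors $i,i+1$ within segment $l$. For $t>0$, the eigenspace of $B_h+tH$ with eigenvalue 1 is the span of $w_1,\dots,w_r$.

Let $H'$ be the symmetric matrix that joins the end of each segment to the start of the next, with weights chosen so that $w_l^{\mathrm T}H'w_{l+1}=1$. For $h=1$, also join 0 to 1 with weight 1. The compression of $H'$ to this eigenspace is the adjacency matrix of a path on $r$ vertices.

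By (F3), as $t'\to0$, the matrix $B=B_h+tH+t'H'$ has $r$ unit eigenvectors tending to

$$\sqrt{\frac2{r+1}}\sum_{l=1}^r\sin\Big(\frac{\pi al}{r+1}\Big)w_l,\qquad1\le a\le r .$$

Since $\|w_l\|_\infty^2\le8r/p$, the squared entries of these limits are below $16/p$. The matrix $B$ is tridiagonal with nonzero off-diagonal entries, so its eigenvalues are distinct.

*Removing weak edges.* Let $A$ be tridiagonal with off-diagonal entries $1/8$ and with $A_{ii}=3/2$ for $i\ge1$. Set $A_{00}=B_{00}$ if $h=0$, and $A_{00}=1$ if $h=1$.

The eigenvalues of $A$ are distinct. Each is strictly increasing in the last diagonal entry, because every eigenvector has a nonzero last coordinate. Perturb that entry arbitrarily little, so that $A$ and $B$ share no eigenvalue.

With $f_\pm=(1,\pm1)^{\mathrm T}/\sqrt2$, put

$$\Omega=A\otimes f_+f_+^{\mathrm T}+B\otimes f_-f_-^{\mathrm T}.$$

If $p$ is odd, add an isolated coordinate with precision 2. Let $v_1,\dots,v_r$ be the above eigenvectors of $B$ tensored with $f_-$, and let $L=2\sum_av_av_a^{\mathrm T}$.

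Then $\Omega$ has distinct eigenvalues and at most six nonzero entries per row. For small perturbations, $\|v_a\|_\infty\le3/\sqrt p$, and the spectrum of $\Sigma$ is close to a subset of $[1/2,4/3]$. So (A1)–(A5) hold.

The entry joining the two copies of vertex 0 is exactly zero for $h=0$. For $h=1$ it tends to $\gamma/2>\theta$. All other edges are common to the two cases, and their weights tend to $1/4$ or $1/16$.

*Testing.* As the perturbations vanish, $A$ has a limit that does not depend on $(h,u)$. The covariance of the $f_-$ components tends to $B_h^{-1}+2\sum_lw_lw_l^{\mathrm T}$. Its only block depending on $(h,u)$ is the matrix $\Gamma_h$ of Lemma 2. Hence, for small $c$ and small perturbations, the two mixtures are within $1/3$ in TV. Every test therefore has worst-case error at least $1/3$.

(b) Use Lemma 1, with $\eta/2$, on the first $b=m-1$ coordinates. Make coordinate $m$ independent, with variance $\beta$ if $h=0$ and variance $\beta_0$ if $h=1$. Make the other coordinates independent, with fixed distinct variances in $[1/2,3/4]$.

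Under $h=0$, replacing the variance of coordinate $m$ by $\beta_0$ costs $O(\sqrt{n/b}\,\ln b)=o(1)$ in TV. So the two mixtures are within $1/3$.

Now rotate coordinates 1 and $m$ through 45 degrees. The resulting models satisfy (A1)–(A5). For $h=0$ the graph is empty. For $h=1$ it has one edge, of weight $|\beta^{-1}-\beta_0^{-1}|/2\ge c(\rho,\eta)$. ∎

### A.2 Upper bounds

**Lemma 3.** *Among the symmetric matrices with at most $s$ nonzero entries per row there is a set $\mathcal N$, with $\ln|\mathcal N|\le Cp\ln(np)$, that has the following property. For every such matrix $A$, some $A'\in\mathcal N$ has the same eigenvalue multiplicities and satisfies $\|\mathcal E_A(B)-\mathcal E_{A'}(B)\|_2\le\|B\|_2/n$ for all $B$.*

**Proof:** Fix the support of $A$ and the number of its distinct eigenvalues $\mu_1<\mu_2<\cdots$. There are at most $p(p+1)^{sp}$ choices. The eigenprojectors are

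$$Q_a=\prod_{a'\ne a}\frac{A-\mu_{a'}I}{\mu_a-\mu_{a'}} .$$

Thus $(Q_a)_{ij}=f_{aij}/f_a$, where $f_{aij}$ and $f_a$ are polynomials of degree below $p$ in the entries of $A$ and the eigenvalues. There are at most $(s+1)p$ such variables.

Consider the polynomials $f_a$ and $f_{aij}-xf_a$, where $x$ ranges over the grid of spacing $1/(2np^2)$ in $[-1,1]$. There are $O(np^5)$ of them. By (F2), they realize at most $e^{Cp\ln(np)}$ sign vectors. Keep one matrix for each sign vector that arises from a matrix and its eigenvalues.

Two matrices with the same signs have $\|Q_a-Q_a'\|_\infty\le1/(2np^2)$, and so $\|Q_a-Q'_a\|_2\le1/(2np)$. The ranks of $Q_a$ and $Q_a'$ therefore agree. Summing over $a$ gives the stated bound. ∎

From now on, $\rho\le(16s)^{-2}$. For two models in $\mathcal F$, write

$$D=\Omega'-\Omega,\qquad E=\Gamma'-\Gamma,\qquad\Theta=\Gamma^{-1},\qquad P=I-\Pi,$$

and define $\Theta',P'$ likewise. Then $\|D\|_2,\|E\|_2\le M$, and $D$ has at most $2s$ nonzero entries per row.

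Alignment gives $P'\Omega'=P'\Theta'$. Also $\Theta'-\Theta=-\Theta'E\Theta$ and $\Omega-\Theta=\Theta\Omega L$. Hence, for every matrix $F$,

$$P'DF=-P'\Theta'E\Theta F-P'\Theta\Omega LF.\tag{2}$$

**Lemma 4.** *Let $1\le k\le p^2$. Let $D_1$ retain $k$ entries of $D$ of largest absolute value, and put $T=\operatorname{sign}(D_1)/k$. If $0\preceq I-F\preceq\Pi$ and $\|Q\|_2\le1$, then*

$$|\langle T,DQ-P'DFQ\rangle|\le\ell_k(D)/2 .$$

**Proof:** Put $\sigma=\ell_k(D)$ and $D_2=D-D_1$. We have $\|T\|_1\le1$ and $\|D_1\|_1=k\sigma$. The absolute row and column sums are at most $2s/k$ for $T$ and at most $2s\sigma$ for $D_2$. These numbers also bound their spectral norms.

By (A3), $\|\Pi Y\|_\infty\le\sqrt\rho\,\|Y\|_2$ for every $Y$, and likewise for $\Pi'$. Now

$$DQ-P'DFQ=\Pi'DFQ+D\Pi(I-F)Q .$$

For the first term,

$$|\langle T,\Pi'DFQ\rangle|\le\|\Pi'T(FQ)^{\mathrm T}\|_\infty\|D_1\|_1+\|T\|_1\|\Pi'D_2FQ\|_\infty\le4s\sqrt\rho\,\sigma .$$

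The second term contributes at most $\sqrt\rho\,(\|D_1^{\mathrm T}T\|_1+\|D_2^{\mathrm T}T\|_1)\le4s\sqrt\rho\,\sigma$. Finally, $8s\sqrt\rho\le1/2$. ∎

**Proof of Theorem 3:** Let $\epsilon_k$ denote the square root in the theorem. The loss is at most $M$, so we may assume that $\epsilon_k$ is small.

Let $A\in\mathcal N$ represent the true $\Omega$ in Lemma 3, and let $Q_a$ be its eigenprojectors. They have rank at most $m$. Since $\mathcal E_\Omega(\Gamma)=\Gamma$, (F1) gives, with probability at least $1-C/p$,

$$\|\mathcal E_A(S_1)-\Gamma\|_2\le\max_a\|Q_a(S_1-\Gamma)Q_a\|_2+M/n\le C_1\sqrt{(m+\ln p)/n}.$$

On this event the list contains a model with $\|\Gamma^\circ-\Gamma\|_2\le2C_1\epsilon_k$.

Condition on $S_1$. There are at most $|\mathcal N|^2$ test matrices. Each has spectral norm at most $1/k$, Frobenius norm at most $k^{-1/2}$ and nuclear norm at most 1. By (F1) with $x=Cp\ln(np)$, we have $\max_T|\langle T,S_2-\Gamma\rangle|\le C\epsilon_k$ with probability at least $1-C/p$.

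Let $\Gamma'$ belong to the selected model. By minimality,

$$\|\Gamma'-\Gamma^\circ\|_{(k)}\le2\max_T|\langle T,\Gamma^\circ-S_2\rangle|\le C\epsilon_k .$$

So $\|E\|_{(k)}\le C\epsilon_k$.

Now apply Lemma 4 and (2) with $F=P$ and $Q=I$. The matrix $T$ of that lemma has rank at most $k$ and spectral norm at most $2s/k$, and $\langle T,D\rangle=\ell_k(D)$. Therefore

$$\ell_k(D)/2\le|\langle T,P'\Theta'E\Theta P\rangle|\le2sM^2\|E\|_{(k)}\le C\epsilon_k.\qquad∎$$

**Lemma 5.** *Suppose $\epsilon$ is sufficiently small. With probability at least $1-C/p$, the true model passes (T1)–(T3). Any two models that pass these tests satisfy*

$$\|[D,\Gamma]\|_{\rm col}+\|[E,\Omega]\|_{\rm col}+\|ED\|_{\rm col}\le C\epsilon.\tag{3}$$

**Proof:** Here $k=\lceil\sqrt p\,\rceil$. Theorem 3 gives (T1), and (F1) gives (T2).

*The true model passes (T3).* Condition on $\tilde\Omega$. For $t=3,4$, put $Z_t=S_t-\Gamma$ and $\xi_t=g(S_t)-g(\Gamma)$. Each $\xi_t$ is a linear combination of the $2p$ vectors $Z_te_j$ and $\tilde\Omega Z_te_j$, with absolute coefficients summing to at most $C$. The following bounds hold together with probability at least $1-C/p$.

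First, $\|Z_4\|_\infty\le C\sqrt{\ln p/n}$, so the $2p$ vectors for $t=4$ have norm at most $C\sqrt{p\ln p/n}$. Condition on $Z_4$ and apply (F1) to their $4p^2$ inner products with the vectors for $t=3$. This gives $|\langle\xi_3,\xi_4\rangle|\le C\sqrt p\,\ln p/n\le C\epsilon^2$ for all probes.

Second, $g(\Gamma)$ lies in one of at most $p^{k+s+1}$ fixed subspaces of dimension at most $k+s+1$. Take $1/2$-nets of their unit spheres and apply (F1) with $x=Ck\ln p$. This gives $|\langle g(\Gamma),\xi_t\rangle|\le C\epsilon\|g(\Gamma)\|$ for all probes.

Hence $\langle g(S_3),g(S_4)\rangle$ differs from $\|g(\Gamma)\|^2$ by at most $C\epsilon\|g(\Gamma)\|+C\epsilon^2$. Treating the cases $\|g(\Gamma)\|\ge\epsilon$ and $\|g(\Gamma)\|<\epsilon$ separately yields (T3).

*Consequences of the tests.* By (T1), we can write $\Omega'-\tilde\Omega=\Delta_1+\Delta_2$. Here $\Delta_1$ has at most $k$ nonzero entries, $\|\Delta_1\|_2\le C$ and $\|\Delta_2\|_2\le C\epsilon$. By (T2),

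$$\|\Delta_1E\|_{\rm col}\le C\sqrt k\,\|E\|_\infty\le C\epsilon.\tag{4}$$

Use the probe with $x=\Omega'e_i$ and $y=\Delta_1\Gamma'e_i$. For $B\in\{\Gamma,\Gamma'\}$,

$$[\Omega',B]e_i=g(B)+\Delta_1(B-\Gamma')e_i+\Delta_2Be_i,$$

and the last two terms have norm at most $C\epsilon$.

For $B=\Gamma'$ the left side vanishes, so $\|g(\Gamma')\|\le C\epsilon$. By (T3), $\|g(\Gamma)\|\le C\epsilon$ as well. Hence $\|[\Omega',\Gamma]\|_{\rm col}\le C\epsilon$. Exchanging the two models gives $\|[\Omega,\Gamma']\|_{\rm col}\le C\epsilon$.

Alignment gives

$$[D,\Gamma]=[\Omega',\Gamma],\qquad[E,\Omega]=[D,\Gamma']=-[\Omega,\Gamma'] .$$

This bounds the first two terms of (3), and also gives $\|[D,E]\|_{\rm col}\le C\epsilon$. Decomposing both $\Omega'-\tilde\Omega$ and $\Omega-\tilde\Omega$ as above and using (4) gives $\|DE\|_{\rm col}\le C\epsilon$. Finally, $ED=DE-[D,E]$. ∎

The last lemma is the main step. It shows that errors must spread.

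**Lemma 6.** *Suppose two models in $\mathcal F$ satisfy (3). Let $N(\delta)$ be the number of entries of $D$ with absolute value at least $\delta>0$. Then*

$$N\Big(\frac\delta{32s}\Big)\ge\frac{e^{-C/\delta}}{\epsilon^2}\,N(\delta).$$

*If $(\Omega,L)\in\mathcal F^+$, then $e^{-C/\delta}$ can be replaced by $c\delta^4$.*

**Proof:** We may assume $k=N(\delta)\ge1$, so that $\delta\le M$. Put $k'=N(\delta/(32s))$.

*Step 1: the large eigenvectors of $D$ are localized.* Let the orthonormal columns of $U$ be the eigenvectors of $D$ whose eigenvalues exceed $\delta/8$ in modulus, and write $DU=U\Lambda$. We claim that every matrix $G$ satisfies

$$\|GU\|_F\le2\sqrt{k'}\,\|G\|_{\rm col}.\tag{5}$$

Let $K$ be the coordinate projector onto the rows of $D$ that contain an entry of modulus at least $\delta/(32s)$. Its rank is at most $k'$. The matrix $R=(I-K)D$ has $\|R\|_{L_1},\|R\|_2\le\delta/16$.

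Iterating the identity $U=KU+RU\Lambda^{-1}$ gives $U=\sum_{j\ge0}R^jKU\Lambda^{-j}$. We have $\|GR^jK\|_F\le\sqrt{k'}\,\|G\|_{\rm col}(\delta/16)^j$ and $\|\Lambda^{-j}\|_2\le(8/\delta)^j$. Summing over $j$ proves (5).

*Step 2: a spectral cutoff.* For symmetric $A$ and any $B$, computing in an eigenbasis of $A$ gives

$$\|[\psi(A),B]\|_F\le\operatorname{Lip}(\psi)\,\|[A,B]\|_F,\tag{6}$$

where the Lipschitz constant is taken on the spectrum of $A$.

Let $\chi(x)$ be 0 for $|x|\le\delta/8$, be 1 for $|x|\ge\delta/4$, and be linear in between. Put $Q=\chi(D)$.

In an eigenbasis of $D$, an entry of $[Q,\Gamma]$ vanishes unless its row or its column corresponds to a column of $U$. So the same computation gives $\|[Q,\Gamma]\|_F\le\sqrt2\,(8/\delta)\|[D,\Gamma]U\|_F$. Also $\|EQ\|_F\le(8/\delta)\|EDU\|_F$. By (3) and (5),

$$\|[Q,\Gamma]\|_F+\|EQ\|_F\le C\sqrt{k'}\,\epsilon/\delta.\tag{7}$$

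Take $T$ from Lemma 4, so that $\|T\|_1\le1$ and $\|T\|_F\le k^{-1/2}$. We have $\ell_k(D)\ge\delta$ and $\|D-DQ\|_2\le\delta/4$. That lemma therefore gives

$$\langle T,P'DFQ\rangle\ge\delta/4\qquad\text{whenever }0\preceq I-F\preceq\Pi.\tag{8}$$

*Step 3: models in $\mathcal F^+$.* Take $F=P$. The eigenvalues of $\Gamma$ on $\ker L$ lie in $[1/M,\lambda_1(\Sigma)]$, and the others exceed $\lambda_1(\Sigma)+1/M$. So $\Theta P=\psi(\Gamma)$, where $\psi(x)=1/x$ on the first group and $\psi(x)=0$ on the second. Here $|\psi|\le M$ and $\operatorname{Lip}(\psi)\le M^2$.

Write $E\psi(\Gamma)Q=EQ\psi(\Gamma)+E[\psi(\Gamma),Q]$. Then (2) and (6)–(8) give

$$\delta/4\le Mk^{-1/2}\|E\psi(\Gamma)Q\|_F\le C\sqrt{k'/k}\;\epsilon/\delta .$$

This is the second claim.

*Step 4: general models.* The matrix $\Omega L=\Omega\Gamma-I$ is symmetric, has the same range as $L$, and satisfies $0\preceq\Omega L\preceq M^2I$. Take

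$$F=(I-M^{-2}\Omega L)^J,\qquad J=\lceil8M^3/\delta\rceil .$$

Then $0\preceq I-F\preceq\Pi$. Since $x(1-x)^J\le1/J$ on $[0,1]$, we also have $\|\Theta\Omega LF\|_2\le\delta/8$. So (2) and (8) give

$$\delta/8\le Mk^{-1/2}\|E\Theta FQ\|_F .$$

Expand $\Theta F=\sum_{j=0}^Ja_j\Omega^j\Gamma^{j-1}$, where $\sum_j|a_j|\le3^J$. For each $j$,

$$E\Omega^j\Gamma^{j-1}Q=E\Omega^j[\Gamma^{j-1},Q]+[E,\Omega^j]Q\Gamma^{j-1}+\Omega^jEQ\Gamma^{j-1}.$$

The first and third terms are controlled by (6) and (7).

For the second term, write $[E,\Omega^j]=\sum_{a<j}\Omega^a[E,\Omega]\Omega^{j-1-a}$. Since $\|\Omega\|_{L_1}\le sM$, the columns of this matrix have norm at most $C^j\epsilon$. Now use $\|GQ\|_F\le\|GU\|_F$ and (5).

Altogether $\delta/8\le C^J\sqrt{k'/k}\,\epsilon/\delta$. As $J\le C/\delta$ and $\delta\le M$, the first claim follows. ∎

**Proof of Theorem 4:** The loss is at most $M$, so we may assume that $\epsilon$ is small and, in (a), that $p$ is large. Work on the event of Lemma 5, with $D=\hat\Omega-\Omega\ne0$.

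Put $\delta_j=(32s)^{-j}\|D\|_\infty$. Then $N(\delta_0)\ge1$, while $N(\delta_j)\le2sp$ for every $j$.

(a) Here $\epsilon^2\le p^{-\eta/2}$. Applying Lemma 6 a total of $j=\lceil8/\eta\rceil$ times gives

$$\big(e^{-C/\delta_j}p^{\eta/2}\big)^j\le2sp\le p^2 .$$

Thus $e^{C/\delta_j}\ge p^{\eta/4}$, and so $\|D\|_\infty\le4C(32s)^j/(\eta\ln p)$.

(b) Applying the second form of Lemma 6 a total of $j=\lceil\sqrt{\ln p}\,\rceil$ times gives $(c\delta_j^4/\epsilon^2)^j\le2sp$. Hence

$$\|D\|_\infty\le C(32s)^j(2sp)^{1/(4j)}\sqrt\epsilon\le e^{C\sqrt{\ln p}}\sqrt\epsilon.\qquad∎$$
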